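# The Optimal Complexity of GAN Inversion under an Error Bound along the Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Thaker, Giampouras and Vidal prove that gradient descent converges linearly for GAN inversion and for reverse engineering of deceptions. Their main hypothesis is an error bound that is required only at the iterates of gradient descent. We determine how far any algorithm with oracle access to the loss can improve their guarantee. Let $\kappa$ be the ratio of the smoothness constant to the error bound constant. Their rate gives $O(\kappa^2\log(1/\delta))$ gradient evaluations for accuracy $\delta$. We show that the optimal number is

$$\Theta\Big(\kappa\log\Big(1+\frac1{\sqrt{\kappa\delta}}\Big)\Big).$$

The upper bound is deterministic. The lower bound holds for randomized algorithms and convex, infinitely differentiable losses. In particular, the accelerated complexity $\sqrt\kappa\log(1/\delta)$, which a global error bound would give, is unattainable. For losses with substantial negative curvature, we show that gradient descent is optimal already at constant accuracy.

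## 1 Introduction

Inverting a generator $G$ at a signal $x$ means minimizing $f(z)=\|G(z)-x\|^2$. In reverse engineering of deceptions (RED), one also fits the coefficients of an attack dictionary. These losses are nonconvex, and global assumptions about them are hard to justify for trained generators. Thaker, Giampouras and Vidal [1] therefore assume the error bound

$$\|\nabla f(z^k)\|\ge\mu\|z^k-z^*\|$$

only at the iterates $z^k$ of gradient descent, where it can be measured on synthetic instances.

Suppose that the Hessian has spectrum in $[-\epsilon,\rho]$, and put $\kappa=\rho/\mu$. Theorems 3 and 6 of [1] give linear convergence for a window of step sizes, provided that $9\mu^2>32\rho\epsilon$. Their contraction factor is at best $1-\kappa^{-2}$.

**Challenges.** The condition on $\epsilon$ makes the loss almost convex. For a convex loss with a *global* error bound, restarted accelerated methods need only $O(\sqrt\kappa\log(1/\delta))$ gradients [2, 3]. However, an accelerated method leaves the trajectory, and the hypothesis of [1] does not cover the points that it visits.

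> *How much faster than gradient descent can an algorithm be, if the error bound is known only along the trajectory of gradient descent?*

**Contributions.**

- *The optimal complexity in the regime of [1].* It is $\Theta(\sqrt{\kappa/\delta})$ for $\delta\ge1/\kappa$ and $\Theta(\kappa\log\frac2{\kappa\delta})$ for $\delta\le1/\kappa$. Acceleration helps at low accuracy, but cannot improve the order of the linear rate.
- *A convex hard instance.* Gradient descent collects hidden directions as it travels. One function satisfies the error bound along the trajectories of all step sizes up to $3/(2\rho)$.
- *The optimal linear rate for every amount of nonconvexity.* For $0\le\epsilon\le\rho$ and $\delta\le\kappa^{-2}$, the complexity is $\Theta\big(\frac{\rho(\mu+\epsilon)}{\mu^2}\log\frac1\delta\big)$. If $\epsilon\gtrsim\mu\sqrt{\log\kappa}$, this holds from constant accuracy onward.

## 2 Related Work

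**Error bounds.** The relations between error bounds, quadratic growth and the Polyak–Łojasiewicz (PL) inequality are developed in [2, 4, 5]. Exact rates of gradient descent under the PL inequality are studied in [6]. Chaudhry, Monod and Yano [7] derive convergence rates from versions of these conditions restricted to a set containing the trajectory. We know of no earlier determination of the oracle complexity under such a restricted condition.

**Optimality of gradient descent.** The closest lower bounds are those of Yue, Fang and Lin [8] and Guille-Escuret et al. [9]. The first shows that gradient descent has the optimal order for smooth PL functions. Its hard instances must be nonconvex, since restarts accelerate the convex ones. The second treats a class defined by a restricted secant inequality and an upper error bound, which imposes neither convexity nor a Lipschitz gradient. Neither result covers the almost convex regime of [1].

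**Techniques.** Our convex construction uses the maximum of orthogonal linear forms of Nemirovski and Yudin [10], local smoothing as in [11], and the random rotation argument of [12, 13]. We add a clock variable that lets gradient descent solve many hard problems in turn, while each query makes progress on only a few. Our nonconvex construction uses delays at saddle points, in the spirit of [14]. Our algorithm adapts the optimal error analysis of the implicit Euler scheme [15, 16] and uses the extragradient correction of Solodov and Svaiter [17].

## 3 Problem Formulation

Without regularization, Algorithm 1 of [1] evaluates both partial gradients at the same point. It is thus gradient descent in the joint variable, which we call $z$. Fix $0<\mu\le\rho$, $0\le\epsilon\le\rho$ and $0<\eta\le3/(2\rho)$. An *instance* is a pair $(f,z^0)$, in any finite dimension, that satisfies two assumptions.

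**Assumption 1** (Curvature). The loss $f\ge0$ is $C^2$ and $-\epsilon I\preceq\nabla^2f\preceq\rho I$.

**Assumption 2** (Local Error Bound). There is a point $z^*$ with $f(z^*)=0$ and $\|z^0-z^*\|\le1$ such that the iterates $z^{k+1}=z^k-\eta\nabla f(z^k)$ satisfy $\|\nabla f(z^k)\|\ge\mu\|z^k-z^*\|$ for all $k\geq 0$.

These are the properties of the loss used to prove Theorems 3 and 6 of [1]. The unit radius is a normalization, since replacing $f(z)$ by $f(Rz)/R^2$ preserves all four parameters.

An algorithm knows $z^0$ and the parameters, queries $f$ and $\nabla f$ adaptively, and outputs a point $\hat z$. It may be randomized. Let $N(\delta)$ be the least number of queries that guarantees $\|\hat z-z^*\|\le\delta$ with probability at least $1/2$ on every instance.

We write $c,C$ for positive absolute constants, and $\asymp$ for equality up to such constants. Throughout, $\kappa\ge\kappa_0$ and $0<\delta\le\delta_0$, for absolute constants $\kappa_0$ and $\delta_0$.

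## 4 Main Results: Optimal Complexity under the Local Error Bound

We start from a baseline that follows from the known passage from an error bound to the PL inequality [4, 5]. All proofs are in the Appendix.

**Proposition 3.** *Among the first $O\big(\frac{\mu+\epsilon}{\eta\mu^2}\log\frac1\delta\big)$ iterates of gradient descent, the one with the smallest gradient is within $\delta$ of $z^*$.*

### 4.1 Almost Convex Losses

The step size that optimizes the rate of [1] lies in $[3/(4\rho),1/\rho]$. The next theorem covers this step size and every $\epsilon$ allowed in [1].

**Theorem 4.** *Let $\epsilon\le\mu^2/\rho$ and $\frac12\le\eta\rho\le\frac32$. Then*

$$N(\delta)\asymp\Psi(\delta):=\kappa\log\Big(1+\frac1{\sqrt{\kappa\delta}}\Big).$$

*The number of queries needed to reach $f(\hat z)\le\mu\delta^3$ has the same order.*

*The lower bounds hold for convex $C^\infty$ losses that satisfy Assumption 2 for every $\eta\in(0,3/(2\rho)]$ at once, with $z^*$ depending on $\eta$. On these losses it takes $\Omega(\Psi(\delta))$ queries to come within $\delta$ of any minimizer.*

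The two bounds meet for the following reason. One can follow $\kappa$ steps of gradient descent to accuracy $\delta$ with about $1/\delta$ proximal steps, each costing $\sqrt{\kappa\delta}$ queries. Conversely, the same stretch of trajectory can solve $1/\delta$ hidden convex problems, each costing $\sqrt{\kappa\delta}$ queries.

The hard instance also applies to Theorem 5 of [1]. With no regularizer, its hypothesis reads $\|\nabla f(z^k)\|^2\ge\mu f(z^k)$.

**Corollary 5.** *Under this hypothesis, reducing the loss by a factor $\zeta\le\kappa^{-4}$ takes $\Omega(\kappa\log(1/\zeta))$ queries, even for convex losses. This matches the rate in Theorem 5 of [1].*

### 4.2 Losses with Substantial Negative Curvature

Negative curvature amplifies small deviations from the trajectory, and this can remove the gain at low accuracy.

**Theorem 6.** *There is an absolute constant $C_0$ such that, if $\epsilon\ge C_0\mu$ and $\frac{\epsilon^2}{\mu^2}\log\frac1\delta\ge C_0\log\frac1{\eta\mu}$, then*

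$$N(\delta)\asymp\frac{\epsilon}{\eta\mu^2}\log\frac1\delta .$$

Here $\eta$ may be tiny. For $\epsilon=\rho$ and $\eta\mu=e^{-\kappa^2/C_0}$, constant accuracy requires $e^{\Omega(\kappa^2)}$ queries, although $O(\kappa^2)$ suffice when $\eta=1/\rho$. So an error bound for one step size need not help at another.

**Corollary 7.** *If $\frac12\le\eta\rho\le\frac32$ and $\delta\le\kappa^{-2}$, then $N(\delta)\asymp\frac{\rho(\mu+\epsilon)}{\mu^2}\log\frac1\delta$ for every $\epsilon\in[0,\rho]$.*

## 5 Lower Bounds for the GAN Inversion Problem

Neither the least-squares structure nor uniqueness of the latent code makes the problem easier.

**Proposition 8.** *For each fixed $\eta$, the lower bounds of Theorems 4 and 6 hold for losses $f=\|G(\cdot)-x\|^2$, where $G$ is a $C^\infty$ map and $G(z)=x$ has exactly one solution. They hold even if a query returns $G$ and all its derivatives. In the case of Theorem 4, the loss remains convex.*

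These generators are general smooth maps. We do not claim that they are networks of a prescribed architecture, or that the bounds apply to algorithms that read network weights.

### 5.1 Comparison to Existing Approaches

For convex losses and $\eta=1/\rho$, the query bounds are as follows.

| Error bound holds | Result | Queries |
|---|---|---|
| along the trajectory | [1] | $O(\kappa^2\log(1/\delta))$ |
| along the trajectory | Proposition 3, after [4, 5] | $O(\kappa\log(1/\delta))$ |
| along the trajectory | Theorem 4 | $\Theta(\kappa\log(1+1/\sqrt{\kappa\delta}))$ |
| everywhere | restarts [2, 3] | $O(\sqrt\kappa\log(1/\delta))$ |

## 6 Conclusion

We determined the oracle complexity under the hypotheses of [1] at every accuracy, up to constant factors. At high accuracy their guarantee can be improved by a factor of order $\kappa$, and no further. An accelerated linear rate requires additional assumptions. We leave open the complexity at low accuracy for $\epsilon$ between $\mu^2/\rho$ and about $\mu\sqrt{\log\kappa}$.

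## Appendix A: Proofs for Theoretical Results

Auxiliary notation is local to each subsection unless stated otherwise.

### A.1 Proof of Proposition 3

Write $f_k=f(z^k)$, $g_k=\nabla f(z^k)$ and $\Delta_k=z^k-z^*$. Assumption 1 and $\eta\rho\le3/2$ give

$$f_{k+1}\le f_k-\tfrac\eta4\|g_k\|^2,\qquad f_k\le\langle g_k,\Delta_k\rangle+\tfrac\epsilon2\|\Delta_k\|^2.\tag{1}$$

The gradient step is a $(1+\eta\epsilon)$-Lipschitz map. Hence $\|\Delta_k\|$ and $\|g_k\|$ grow by at most this factor per step.

Put $\beta=\mu+\epsilon$ and $K=\lceil\beta/(\eta\mu^2)\rceil$. By (1) and Assumption 2, $f_k\le\beta\|g_k\|^2/\mu^2$, so $f_{k+1}\le(1-\frac1{4K})f_k$. Also by (1),

$$2\eta f_k\le\|\Delta_k\|^2-\|\Delta_{k+1}\|^2+\eta^2\|g_k\|^2+\eta\epsilon\|\Delta_k\|^2 .$$

Sum this inequality, using that $f_k$ decreases and that $\sum\eta^2\|g_k\|^2\le4\eta f_0\le3$. We get $f_k\le C/(\eta(k+1))$ for $k\le1/(\eta\beta)$. Since $1/(\eta\beta)\le K$, it follows that

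$$f_k\le C\Big(\frac1{\eta(k+1)}+\beta\Big)e^{-k/(4K)}\quad\text{for all }k.\tag{2}$$

For $k\ge K$, (1) and (2) give

$$\min_{k\le j<k+K}\|g_j\|^2\le \frac{4f_k}{\eta K}\le C\mu^2e^{-k/(4K)}.$$

Assumption 2 finishes the proof. ∎

### A.2 Proof of Theorem 4: Upper Bound

Scale so that $\rho=1$. Then $\eta\in[\frac12,\frac32]$ and $\epsilon\le\kappa^{-2}$. Put $l=\lfloor\min(k/2,\kappa)\rfloor$. By (1) and the growth bound on gradients, $(l+1)\|g_k\|^2\le Cf_{k-l}$. With (2), this gives an absolute $c_1>0$ such that

$$\|\nabla f(z^k)\|\le\frac C{k+1}e^{-c_1k/\kappa}.\tag{3}$$

In the next two lemmas, $b\le t$ are positive integers with $\epsilon\eta t\le1/50$. Put $H=\eta t/b$, and let $J=(I+H\nabla f)^{-1}$ be the proximal map. It is $(1-\epsilon H)^{-1}$-Lipschitz, and $\|\nabla f(Jx)\|\le(1-\epsilon H)^{-1}\|\nabla f(x)\|$.

**Lemma 9** (Proximal steps follow gradient steps). *If $x^t$ is the result of $t$ gradient steps from $x^0$, then $\|J^bx^0-x^t\|\le CH\|\nabla f(x^0)\|$.*

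*Proof.* All gradients along both sequences have norm at most $\Gamma=2\|\nabla f(x^0)\|$. Interpolate the sequences linearly on the time interval $[0,\eta t]$, obtaining $X$ for the gradient steps and $Y$ for the proximal steps. Then $\dot X=-\nabla f(\bar X)$ and $\dot Y=-\nabla f(\bar Y)$. Here $\bar X$ is the start of the current segment of $X$, and $\bar Y$ is the end of the current segment of $Y$.

Let $D(p,p')=\phi(p)-\phi(p')-\langle\nabla\phi(p'),p-p'\rangle$ for the convex function $\phi=f+\frac\epsilon2\|\cdot\|^2$. Convexity gives

$$\langle\nabla\phi(\bar X),Y-X\rangle\le\phi(Y)-\phi(X)+D(X,\bar X).$$

Add the same inequality with $X$ and $Y$ exchanged. Since $\|X-\bar X\|$ and $\|Y-\bar Y\|$ are at most $H\Gamma$,

$$\tfrac12\big(\|X-Y\|^2\big)'\le D(X,\bar X)+D(Y,\bar Y)+2\epsilon\|X-Y\|^2+\epsilon H^2\Gamma^2 .$$

On a segment from $p$ to $p^+$, the corresponding $D$ term is at most $E=\langle\nabla\phi(p^+)-\nabla\phi(p),p^+-p\rangle$. Let $g,g^+$ be the gradients of $f$ at $p,p^+$. For a proximal step,

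$$E=H\langle g-g^+,g^+\rangle+\epsilon H^2\|g^+\|^2\le\tfrac H2(\|g\|^2-\|g^+\|^2)+\epsilon H^2\Gamma^2 .$$

For a gradient step, $g^+=(I-A)g$, where $A$ is symmetric with spectrum in $[-\eta\epsilon,\frac32]$. On this interval $\lambda\le2\lambda(2-\lambda)+5\eta\epsilon$. Hence

$$E=\eta\langle(A+\eta\epsilon I)g,g\rangle\le2\eta(\|g\|^2-\|g^+\|^2)+6\epsilon\eta^2\Gamma^2 .$$

These bounds telescope, so the nonnegative $D$ terms have total integral at most $CH^2\Gamma^2$. Grönwall's inequality completes the proof. ∎

We use two published results for a convex function $\Phi$ with $L$-Lipschitz gradient and minimizer $x^*$. After $j$ gradient queries:

- Nesterov's method [18] gives $\Phi(x_j)-\Phi(x^*)\le CL\|x_0-x^*\|^2/j^2$.
- The method OGM-G [19] gives $\|\nabla\Phi(x_j)\|^2\le CL(\Phi(x_0)-\Phi(x^*))/j^2$.

As is well known, running one after the other gives gradient norm at most $CL\|x_0-x^*\|/j^2$.

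**Lemma 10** (Inexact proximal steps). *For any $w_0$ and $\alpha\in(0,1]$, one can compute $w_b$ with $\|w_b-J^bw_0\|\le\alpha\|w_0-Jw_0\|$ using $O(b\sqrt{H/\alpha})$ queries.*

*Proof.* Let $\theta\le1/28$ and $v_0=0$. The function $\Phi_i=Hf+\frac12\|\cdot-w_i\|^2$ is convex and $3H$-smooth, with minimizer $Jw_i$. Starting from $w_i-Hv_i$, use $O(\sqrt{H/\theta})$ queries to find $y_{i+1}$ such that $e_{i+1}=\nabla\Phi_i(y_{i+1})$ satisfies

$$\|e_{i+1}\|\le\theta\|w_i-Hv_i-Jw_i\|.$$

Set $v_{i+1}=\nabla f(y_{i+1})$ and $w_{i+1}=w_i-Hv_{i+1}$.

Then $y_{i+1}=w_{i+1}+e_{i+1}=J(w_i+e_{i+1})$, so $\|w_{i+1}-Jw_i\|\le3\|e_{i+1}\|$. With $d_i=\|v_i-v_{i-1}\|$, this yields

$$\|e_i\|\le2\theta Hd_i,\qquad H\|v_1\|\le2\|w_0-Jw_0\|.$$

For $i\ge1$, substitute $y_{i+1}-y_i=-Hv_{i+1}+e_{i+1}-e_i$ into $\langle v_{i+1}-v_i,y_{i+1}-y_i\rangle\ge-\epsilon\|y_{i+1}-y_i\|^2$. This gives

$$\|v_{i+1}\|^2-\|v_i\|^2+d_{i+1}^2\le7\theta(d_{i+1}^2+d_i^2)+6\epsilon H\|v_{i+1}\|^2 .$$

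Summing, and using $d_1=\|v_1\|$, we get for every $1\le j\le b$

$$\|v_j\|^2+\tfrac12\sum_{i\le j}d_i^2\le2\|v_1\|^2+\tfrac18\max_i\|v_i\|^2.$$

Thus $\sum d_i^2\le5\|v_1\|^2$ and $\sum\|e_i\|^2\le80\theta^2\|w_0-Jw_0\|^2$.

Now let $r_i=w_i-J^iw_0$ and $u=r_i-r_{i+1}=H(\nabla f(y_{i+1})-\nabla f(J^{i+1}w_0))$. Since $y_{i+1}-J^{i+1}w_0=r_{i+1}+e_{i+1}$,

$$\begin{aligned}\|r_i\|^2&=\|r_{i+1}\|^2+2\langle u,r_{i+1}+e_{i+1}\rangle+\|u-e_{i+1}\|^2-\|e_{i+1}\|^2\\&\ge(1-4\epsilon H)\|r_{i+1}\|^2-2\|e_{i+1}\|^2 .\end{aligned}$$

Hence $\|r_b\|^2\le C\sum\|e_i\|^2$. Take $\theta=c\alpha$. ∎

Suppose first that $\delta\ge1/\kappa$. By (3) and Assumption 2, there is a power of two $T\asymp\kappa\log(1/\delta)$, depending only on $\kappa$ and $\delta$, with $\|z^T-z^*\|\le\delta$. Also $\epsilon\eta T\le C\kappa^{-1}\log\kappa\le1/50$.

> **Algorithm 1** (Fast-forwarded gradient descent)
>
> Set $w=z^1$. For $t=1,2,4,\dots,T/2$:
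>
> 1. Put $\alpha_t=\min(t/\kappa,\kappa/t)^{1/4}$ and $b_t=\lceil e^{-c_1t/\kappa}/(\alpha_t\delta)\rceil$.
> 2. If $b_t\ge t$, apply $t$ gradient steps to $w$. Otherwise update $w$ by Lemma 10 with $b=b_t$ and $\alpha=\alpha_t$.
>
> Return $w$.

*Accuracy.* Let $E_t=\|w-z^t\|$ at the start of round $t$. In a proximal round, (3) gives $H\|\nabla f(z^t)\|\le C\alpha_t\delta$. Moreover $\|w-Jw\|\le3E_t+2H\|\nabla f(z^t)\|$. Lemmas 9 and 10 therefore give

$$E_{2t}\le(e^{2\epsilon\eta t}+3\alpha_t)E_t+C\alpha_t\delta .$$

This also holds in a round of gradient steps. Since $\sum_t\alpha_t\le C$, the output is within $C\delta$ of $z^*$.

*Cost.* In either case, round $t$ costs at most

$$C\sqrt{tb_t/\alpha_t}\le C\alpha_t^{-1}\sqrt{t/\delta}\,e^{-c_1t/(2\kappa)}+C\sqrt{t/\alpha_t}.$$

Over dyadic $t$, the first terms sum to $O(\sqrt{\kappa/\delta})$ and the second terms sum to $O(\sqrt\kappa\log^{5/8}(1/\delta))$. The total is $O(\Psi(\delta))$.

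If $\delta<1/\kappa$, first take $O(\kappa\log\frac2{\kappa\delta})$ gradient steps to come within $\kappa\delta$ of $z^*$. The rest of the trajectory still satisfies the error bound. Rescale and run Algorithm 1 with accuracy $1/\kappa$, at cost $O(\kappa)$. Since $\Psi(\delta/C)\asymp\Psi(\delta)$, we have $N(\delta)=O(\Psi(\delta))$ in both cases.

*The loss.* Given $\|w-z^*\|\le\delta'$, run $j$ steps of Nesterov's method from $w$ on the convex function $f+\kappa^{-2}\|\cdot-w\|^2$. Its minimum is at most $\kappa^{-2}\delta'^2$, so its minimizer is within $\delta'$ of $w$. The resulting loss is at most $C\delta'^2(\kappa^{-2}+j^{-2})$.

For $\delta\ge1/\kappa$, take $\delta'=c\delta$ and $j=\lceil\sqrt{\kappa/\delta}\rceil$. Otherwise take $\delta'=c(\kappa\delta)^{3/2}/\kappa$ and $j=\lceil\kappa\rceil$. The loss is then at most $\mu\delta^3$, and the cost is $O(\Psi(\delta))$. ∎

### A.3 Hiding Directions from a Randomized Algorithm

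Both lower bounds use families $f_V(x,y)$ with $y\in\mathbb R^D$, indexed by orthonormal systems $V=(v_1,\dots,v_n)$ in $\mathbb R^D$. Fix $\xi>0$. For $S\subseteq[n]$, call $(x,y)$ *$S$-blind* if $\|y\|>4$, or if $|\langle v_i,y\rangle|\le\xi$ for all $i\notin S$.

**Lemma 11.** *Suppose that a rule assigns to each point $z$, set $S$ with $|S|\le n/2$, and vectors $(v_i)_{i\in S}$ a set $S'\supseteq S$ with $|S'|\le|S|+4$. Suppose that, whenever $z$ is $S$-blind, $f_V$ agrees near $z$ with a function determined by $S'$ and $(v_i)_{i\in S'}$.*

*If $D$ is large enough, then for every algorithm making at most $n/8$ queries there is a $V$ with the following property. With probability at least $3/4$, each query, and the output, is $S$-blind for some $S$ with $|S|\le n/2$.*

*Proof.* Draw $V$ uniformly. Run the algorithm against a simulated oracle that starts with $S=\emptyset$. At each query, this oracle replaces $S$ by $S'$ and answers from the function determined by the vectors in $S'$.

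Given the past of this simulation, each $v_i$ with $i\notin S$ is uniform on the unit sphere of a subspace of dimension at least $D-n$. By Chebyshev's inequality, the next point fails to be $S$-blind with probability at most $16n/(\xi^2(D-n))$. For large $D$, all queries and the output are blind with probability at least $3/4$. On that event the real and simulated runs coincide. Averaging gives a fixed $V$. ∎

The proof allows a query to return all derivatives of $f_V$.

### A.4 Proof of Theorem 4: Lower Bound

Again let $\rho=1$. The variable is $z=(s,y)\in\mathbb R\times\mathbb R^D$, where $s$ acts as a clock, and $z^0=(\frac12,0)$.

**Smoothing.** Let $F$ be a maximum of finitely many convex *pieces*. Its Moreau envelope is $\min_p\{F(p)+\frac12\|\zeta-p\|^2\}$. Let $p(\zeta)$ be the minimizer. The map $p$ is 1-Lipschitz. The gradient of the envelope is $\zeta-p(\zeta)$, a convex combination of subgradients of the pieces that are maximal at $p(\zeta)$.

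Let $\mathcal SF$ be the convolution of the envelope with a smooth radial probability density supported in the ball of radius $\xi$. Then $\mathcal SF$ is $C^\infty$ and $0\preceq\nabla^2\mathcal SF\preceq I$.

The *test points* of $z$ are the points $p(\zeta)$ with $\|\zeta-z\|\le2\xi$. We mark their coordinates with primes. A piece is *live* at $z$ if it is maximal at some test point. By the optimality condition for $p(\zeta)$, two operations leave $\mathcal SF$ unchanged near $z$: deleting pieces that are not live, and adding pieces that lie strictly below $F$ at all test points.

**Construction.** Put $a=4\mu$ and $q(s)=as^2/2$. Take $\tau\ge225$ with $a\tau\le1/10$, and an integer $B$ with $A:=Ba\tau\ge1$. In particular $B\ge10$. Define

$$s_j=\tfrac14(1-a\tau)^j,\qquad I_j=(s_j,s_{j-1}),\qquad\Delta=a\tau s_B,$$

$$\ell_j(s)=q(s)+\tfrac a2(s-s_j)(s_{j-1}-s)\qquad(1\le j\le B).$$

Each $I_j$ is longer than $\Delta$. The function $\ell_j$ is affine and exceeds $q$ exactly on $I_j$. Next put

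$$m=\Big\lfloor\frac{\sqrt\tau}{15}\Big\rfloor,\quad n=Bm,\quad g=\sqrt{\frac{a\Delta^2m}{50\tau}},\quad r=\frac{g\tau}{20m},\quad\gamma=\frac r{15n}.$$

Since $225m^2\le\tau\le900m^2$, we have

$$\gamma\le g,\qquad10mg\le r,\qquad gr=\frac{a\Delta^2}{1000},\qquad mr^2=\frac{a\tau\Delta^2}{20000}.\tag{4}$$

Identify the indices $\iota\in[n]$ with the pairs $(j,i)\in[B]\times[m]$. The indices with a given $j$ form *block* $j$. With $u_\iota=\langle v_\iota,y\rangle$, define

$$P_{j,i}=\ell_j(s)-g(u_{j,i}+5ig),\qquad U_\iota=\gamma\big(5(n+\iota)\gamma-u_\iota\big),$$

$$F=\max\Big\{q(s),\ \max_\iota P_\iota,\ \max_\iota U_\iota,\ \|y\|-1\Big\},\qquad f=\mathcal SF-\inf\mathcal SF.$$

Note that $r/3<5(n+\iota)\gamma\le2r/3$. We take $\xi$ sufficiently small in terms of $a,\tau,B$. Nothing in the construction depends on $\eta$.

**Lemma 12** (The trajectory). *For every $\eta\in(0,\frac32]$, gradient descent converges to a minimizer $z^*=(0,y^*)$, where $y^*=\sum u^*_\iota v_\iota$ and $r\le u_\iota^*\le61r$. Assumption 2 holds.*

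*Proof.* We first analyze the trajectory $(s^k,y^k)$ with only the pieces $q$ and $P_\iota$.

Then $y^k$ stays in the span of $V$, and $u_\iota^{k+1}=u_\iota^k+\eta g\lambda_\iota^k$. The weights $\lambda_\iota^k$ are nonnegative and vanish unless $P_\iota$ is live. Their sum is at most one, and equals one if $q$ is not live. At test points,

$$u^k_\iota-g\le u_\iota'\le u_\iota^k+2g.\tag{5}$$

Thus $P_{j,i}<\ell_j(s')$ there, so $P_{j,i}$ can be maximal only if $s'\in I_j$. The $s$-derivative of every maximal piece is therefore $as'$ times a number in $[0.9,1.1]$.

*The clock.* While $s^k\ge s_B/2$, it follows that

$$|s'-s^k|\le2as^k,\qquad as^k/2\le\partial_sf(z^k)\le2as^k.$$

So $\log s^k$ falls by between $\eta a/2$ and $3\eta a$ per step. The logarithmic length of $I_j$ is at most $1.1a\tau$, and that of its middle third is at least $a\tau/3$. Hence block $j$ has a live piece during at most $3\tau/\eta$ steps. During at least $\tau/(10\eta)$ steps, $s^k$ lies in the middle third of $I_j$, and then every $s'$ lies in the middle half.

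Once $s^k<s_B/2$, only $q$ is live. From then on $y^k$ equals a constant $y^*$, and $\partial_sf=as^k/(1+a)$.

*Balance within a block.* Fix $j$ and put $h_i=u_{j,i}^k+5ig$. If $P_{j,i}$ is live, (5) gives $h_i\le\min h+3g$. A step adds at most $1.5g$ to $h_i$, and $\min h$ never decreases. By induction, $\max h-\min h\le5mg$ at all times. So the coordinates in a block differ by at most $10mg\le r$. Their mean is at most $3\tau g/m=60r$, and each is at most $61r$.

On the middle half of $I_j$ we have $\ell_j-q\ge3a\Delta^2/32$. At test points, (4) and (5) give $\ell_j-P_{j,1}\le62gr<3a\Delta^2/32$. Hence $q$ is not live while $s^k$ is in the middle third, and block $j$ receives total weight one at each such step. Its final mean is at least $\tau g/(10m)=2r$. Thus $u^*_{j,i}\ge r$.

*The error bound.* By (4), block $j$ contributes at most $m(61r)^2\le(a\tau)^3s_j^2$ to $\|y^k-y^*\|^2$. It contributes nothing if $s_j>2s^k$. Summing the geometric series gives $\|y^k-y^*\|\le2a\tau s^k\le s^k$. Therefore

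$$\|z^k-z^*\|\le2s^k\le1,\qquad \|\nabla f(z^k)\|\ge as^k/2\ge\mu\|z^k-z^*\|.$$

*The other pieces.* The piece $\|y\|-1$ is negative at all test points. While $s^k\ge s_B/2$, we have $U_\iota\le\gamma r\le a\Delta^2/1000<q(s')$. Afterwards $u'_\iota\ge r-g>2r/3$, so $U_\iota<0$. Adding these pieces does not change the trajectory. Its limit is stationary, hence a minimizer. ∎

**Lemma 13** (Four directions per query). *The family $f=f_V$ satisfies the hypothesis of Lemma 11.*

*Proof.* Let $z=(s,y)$ be $S$-blind, and call the indices outside $S$ *unknown*. It suffices to name, from the known data, at most four unknown indices such that no other unknown index has a live piece.

Suppose that $\|y\|>4$. All pieces are 1-Lipschitz in $y$, so $\|y'\|>2.9$. There $U_\iota<\|y'\|-1$, and

$$P_{j,i}\le\tfrac a4|s'|+g\|y'\|<\tfrac12q(s')+\tfrac12(\|y'\|-1).$$

No piece involving $V$ is live.

Now let $\|y\|\le4$, and let $\iota$ be unknown. The optimality condition at a test point reads

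$$(1+\omega)u'_\iota=\langle v_\iota,\zeta_y\rangle+g\lambda+\gamma\lambda'.$$

Here $\lambda,\lambda'$ are the weights of $P_\iota,U_\iota$, and $\omega\ge0$ comes from the radial piece. Since $|\langle v_\iota,\zeta_y\rangle|\le3\xi\le\gamma/2$,

$$-\gamma\le u'_\iota\le2g,\qquad\text{and}\quad u'_\iota\le2\gamma\ \text{ if $P_\iota$ is not live.}\tag{6}$$

The offsets $5ig$ then show that, among the unknown indices of a block, only the smallest can have a live piece $P$. Moreover, for unknown $(j,i)$,

$$\ell_j(s')-a\Delta^2/1000\le P_{j,i}\le\ell_j(s').\tag{7}$$

Next we locate $s'$. By rotation invariance, the first coordinate of $p(s,y)$ is a function of $s$, $\|y\|$ and $(u_\iota)$ that does not depend on $V$. Let $\tilde s$ be its value when the unknown $u_\iota$ are replaced by zero. This number depends only on the known data. The replacement is realized by a point of the same norm within $2\sqrt n\,\xi$ of $y$. Hence $|s'-\tilde s|\le2\xi+2\sqrt n\,\xi\le\Delta/2$ at every test point.

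We use the identity

$$\ell_j(s')-\ell_{j+1}(s')=\tfrac a2(s_{j-1}-s_{j+1})(s'-s_j),\qquad\tfrac a2(s_{j-1}-s_{j+1})\ge a\Delta.$$

Each block that contains an unknown index belongs to at least one of three groups.

- Among those with $s_j\le\tilde s-\Delta$, the first has $\ell_j(s')$ larger than the others by at least $a\Delta^2/2$.
- Among those with $s_{j-1}\ge\tilde s+\Delta$, the same holds for the last.
- Every remaining block has $I_j\subset(\tilde s-\Delta,\tilde s+\Delta)$, so there is at most one.

By (7), we have named at most three unknown indices whose pieces $P$ can be live. Among the other unknown indices, (6) and the offsets $5\iota\gamma$ show that only the largest can have a live piece $U$. This is the fourth index. ∎

**Completing the proof.** Since $F\ge0$ and $F(z^*)=0$, we have $\inf\mathcal SF\le\xi^2/2$. The operator $\mathcal S$ is monotone and lowers an affine function by half its squared slope. Hence, everywhere,

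$$f\ge\gamma(r/3-u_\iota)\quad\text{for all }\iota,\qquad f\ge\|y\|-2.\tag{8}$$

Every minimizer thus has $\|y\|\le2$ and all $u_\iota\ge r/3$. A point that is $S$-blind with $|S|\le n/2$ is therefore at distance at least $r\sqrt n/6$ from every minimizer. Its loss is at least $r^2/(60n)$.

By (4) and $s_B\ge\frac14e^{-2A}$,

$$n\asymp\frac A{a\sqrt\tau},\qquad r\sqrt n\ge c\,a\tau e^{-2A},\qquad\frac{r^2}n\ge c\,a\,(a\tau e^{-2A})^3 .$$

So there is an absolute $C_1$ such that, if $a\tau e^{-2A}\ge C_1\delta$, such a point meets neither accuracy criterion. By Lemmas 11 and 13, more than $n/8$ queries are then needed. It remains to choose $\tau$ and $B$.

- If $e^4C_1\delta\ge225a$, take $\tau=e^4C_1\delta/a$ and $B=\lceil1/(a\tau)\rceil$. Then $1\le A\le2$ and $n\asymp\sqrt{\kappa/\delta}$.
- Otherwise take $\tau=225$ and the largest $B$ with $A\le\frac12\log\frac{225a}{C_1\delta}$. The right side exceeds 2, so $A\ge1$ and $n\asymp\kappa\log\frac{225a}{C_1\delta}$.

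In both cases $a\tau\le1/10$, by the choice of $\delta_0$ and $\kappa_0$, and $n\asymp\Psi(\delta)$. ∎

**Proof of Corollary 5.** For this convex instance, (1) and Assumption 2 give $f(z^k)\le\|\nabla f(z^k)\|^2/\mu$. Only $q$ is live at $z^0$ and at $z^*$, so $f(z^0)=a/(8(1+a))\le\mu$. Apply the lower bound for the loss with $\delta=\zeta^{1/3}$, and note that $\kappa\delta\le\zeta^{1/12}$. ∎

### A.5 Proofs for Section 4.2

**Proof of Theorem 6.** The upper bound is Proposition 3. For the lower bound, a slow clock writes one hidden direction per step at a tiny scale. Negative curvature then amplifies their sum.

*A timer.* Fix a $C^\infty$ function $W:\mathbb R\to[0,\infty)$ and a constant $c_W>0$ such that:

- $|W''|\le1/4$, $W$ vanishes only at 1, and $W'<0$ on $(0,1)$;
- $W(t)=W(0)-c_Wt^2$ near 0, and $W(t)=c_W(t-1)^2$ for $t\ge1/2$.

Put $\omega=\eta\epsilon\le3/2$ and $L=\lceil1/\omega\rceil$. The map $t\mapsto t-\omega W'(t)$ is an increasing bijection of $[0,1]$ with derivative at least $5/8$. Let $(t_k)_{k\in\mathbb Z}$ be its orbit with $t_0=1/2$. Since $-W'(t)\asymp t(1-t)$, each step increases $\log\frac t{1-t}$ by $\Theta(\omega)$. Hence

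$$t_{-k}\le e^{-c\omega k}\quad(k\ge0),\qquad|W'(t_k)|\ge c\quad(0\le k\le L).\tag{9}$$

*The clock.* For a small absolute constant $c_2$, put

$$m=\lfloor c_2\epsilon^2/\mu^2\rfloor,\quad M=\Big\lfloor m\log\frac1{20\delta}\Big\rfloor,\quad a_j=\frac{e^{-j/m}}{2\sqrt m},\quad r=\sqrt m\,a_M\ge10\delta .$$

Let $f_0(x)=\epsilon\sum_{j=0}^Ma_j^2W(x_j/a_j)$, with minimizer $x^*=(a_j)_j$. Start at $x_j^0=a_jt_{-jL}$. Gradient descent on $f_0$ then has iterates $x_j^k=a_jt_{k-jL}$.

Put $n=\lfloor ML/2\rfloor$. Every coordinate increases with $k$. By (9), each of the first $ML$ steps has length at least $c\omega a_M$. So for some radius $\varrho\asymp\omega a_M$ with $\varrho\le a_M/4$, the closed balls of radius $\varrho$ about $x^0,\dots,x^{n-1}$ are disjoint and contain no other iterate. On these balls $|x_M|\le3a_M/4$, so $f_0\ge c\epsilon a_M^2$.

*The loss.* Put $\bar v=n^{-1/2}\sum v_i$, $y^*=r\bar v$, and

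$$\beta=rt_{n-ML}\le re^{-cM},\qquad\beta_k=\frac\beta{\sqrt n}(1+2c_W\omega)^{k+1-n}.$$

Let $\chi$ be a smooth cutoff, equal to 1 on $[0,\frac12]$ and 0 on $[1,\infty)$. Let $h$ be smooth and nondecreasing on $[0,\infty)$, a positive multiple of $t^2$ near 0, and constant for $t\ge1/10$, with $|h''|\le1/4$. Define

$$\begin{aligned}f(x,y)={}&f_0(x)+\epsilon r^2W\Big(\frac{\|y\|}r\Big)+\epsilon r^2h\Big(\frac{\|y-y^*\|}r\Big)\\&-\sum_{k=0}^{n-1}\frac{\beta_k}\eta\,\chi\Big(\frac{\|x-x^k\|}\varrho\Big)\chi\Big(\frac{\|y\|}2\Big)\langle v_{k+1},y\rangle .\end{aligned}$$

The first line has Hessian norm at most $\epsilon/2$. The sum has absolute value at most $2\beta/\eta$ and Hessian norm at most $C\beta/(\eta\varrho^2)$.

For large $C_0$, the ratio $\beta/(\omega^3a_M^2)$ is smaller than any prescribed absolute constant. Indeed, $m/\omega^3\le(\eta\mu)^{-3}$, so this ratio is at most $4e^{-cM+2M/m}(\eta\mu)^{-3}$. The hypotheses make $m$ large and give $M\ge cC_0\log\frac1{\eta\mu}$. Consequently $\|\nabla^2f\|\le\epsilon$, and $f$ is positive except at its zero $z^*=(x^*,y^*)$.

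*The trajectory.* Take $z^0=(x^0,0)$. Since $\sum_{i\ge j}a_i^2\le2ma_j^2$ and $r\le1/2$, we have $\|z^0-z^*\|\le1$. The cutoffs in $x$ are locally constant at every $x^k$, so $x$ follows the clock. For $k<n$, $\|y^k\|/r$ lies in the quadratic part of $W$ near 0, and

$$y^{k+1}=(1+2c_W\omega)y^k+\beta_kv_{k+1}.$$

Thus $y^n=\beta\bar v$, and $y^k=rt_{k-ML}\bar v$ for $n\le k\le ML$. Afterwards $y^k$ moves along the segment from $y^*/2$ to $y^*$. It does not overshoot, since $\eta\epsilon/2<1$.

*The error bound.* For $k\ge ML$, all arguments of $W$ lie in $[\frac12,1]$, and the term with $h$ also pulls toward $y^*$. So $\|\nabla f(z^k)\|\ge2c_W\epsilon\|z^k-z^*\|$.

For $k<ML$, let $j=\lfloor k/L\rfloor$. The coordinates $i\le j$ satisfy $|\partial_if|=2c_W\epsilon|x_i-a_i|$. The other coordinates and $y$ contribute at most $C\sqrt m\,a_j$ to the distance, while $|\partial_jf|\ge c\epsilon a_j$ by (9). In all cases,

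$$\|\nabla f(z^k)\|\ge\frac{c\epsilon}{\sqrt m}\|z^k-z^*\|\ge\mu\|z^k-z^*\|,$$

by the choice of $c_2$.

*Hiding.* Take $\xi=r/(2\sqrt n)$. An $S$-blind point with $|S|\le n/2$ has $\|y-y^*\|\ge r/3>\delta$. Near such a point the term with $h$ is constant. At most one summand of the last sum is nonzero there, and $x$ determines which one. Lemma 11 gives $N(\delta)>n/8\asymp\frac\epsilon{\eta\mu^2}\log\frac1\delta$. ∎

**Proof of Corollary 7.** The upper bound is Proposition 3. If $\epsilon\le C_0\mu$, use the convex instance of Theorem 4 and $\Psi(\delta)\ge\frac\kappa4\log\frac1\delta$. Otherwise the hypotheses of Theorem 6 hold, because $1/(\eta\mu)\le2\kappa$. ∎

### A.6 Proof of Proposition 8

**A unique minimizer.** We use the notation of Section A.4. Fix $\eta$, and let $y^*$ be given by Lemma 12. Its coordinates $u^*_\iota$ do not depend on $V$. Add to $F$ the convex piece

$$Q=a\,\psi\big(\|(s,\nu(y-y^*))\|\big),\qquad\psi(t)=\begin{cases}t^2/2,&t\le\nu,\\ \nu t-\nu^2/2,&t>\nu.\end{cases}$$

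Choose $\nu$ small in terms of $a,\tau,B$, and then $\xi\le a\nu/8$.

We have $Q\le a\nu(|s|+\nu(\|y\|+1))$. Thus $Q\ge q$ forces $|s|\le\nu(3+\|y\|)$ and $Q\le a\nu^2(4+2\|y\|)$. It follows that

$$Q\ge\max\{q,\|y\|-1\}\quad\Longrightarrow\quad\|y\|\le2\ \text{ and }\ Q\le8\nu^2.\tag{10}$$

While $s^k\ge s_B/2$, the test points have $q>8\nu^2$. By (10), this part of the trajectory is unchanged.

Now consider $(s,y^*)$ with $0\le s<s_B/2$. The function $\max\{q,Q\}$ is even in $s$ and in $y-y^*$, so its proximal map increases neither $|s|$ nor $\|y-y^*\|$. All other pieces are strictly smaller at its test points and can be ignored. By symmetry, $\nabla_yf(s,y^*)=0$.

On the line $y=y^*$ we have $\max\{q,Q\}=q$, so the envelope has derivative $as/(1+a)$. Convolution changes this by at most $\xi$, which is at most $as/4$ if $s\ge\nu/2$. If $s<\nu/2$, all test points lie where $\max\{q,Q\}=\frac a2(s^2+\nu^2\|y-y^*\|^2)$. There $f$ is a positive definite quadratic centered at $z^*$, and its derivative is exactly $as/(1+a)$.

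So $as/2\le\partial_sf\le2as$ along the rest of the trajectory. Assumption 2 still holds, and by convexity $z^*$ is the only minimizer.

Lemma 13 also remains valid. The piece $Q$ adds at most $\nu^2\le\gamma/2$ to the right side of the optimality condition, so (6) holds. At a blind point with $\|y\|\le4$, some unknown index has no live piece $P$, because $n/2>3$. For that index, $U_\iota\ge\gamma r/3>8\nu^2$ at all test points. By (10), $Q$ is not live. It is not live for $\|y\|>4$ either. Finally, (8) is unchanged, so both lower bounds persist.

**The generator.** This loss and the loss of Section A.5 each have a unique zero $z^*$. On a small ball about $z^*$, each equals $\|G_0\|^2$ for a smooth map $G_0$. For the first, $G_0$ is affine. For the second, its components are multiples of $x-x^*$, $\|y\|-r$ and $y-y^*$.

Choose the ball small enough to contain no point that is $S$-blind with $|S|\le n/2$. Let $\vartheta$ be smooth, equal to 0 near $z^*$ and to $\pi/2$ outside the concentric ball of half the radius. Put

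$$G=\big(\cos\vartheta\cdot G_0,\ \sin\vartheta\cdot\sqrt f\big).$$

Then $G$ is $C^\infty$ and $\|G\|^2=f$, so we take the target signal to be 0. Near every such blind point, $G=(0,\sqrt f)$. Lemma 11 therefore applies to queries of $G$ and all its derivatives. ∎
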